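# On Exact Average Linkage Clustering with Squared Distances: Tight Bounds under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider and Vlachos state a running time of $O(dNB\log^2N)$ for exact average linkage clustering (ALC) of $N$ points in $\mathbb R^d$ under squared Euclidean distances, where $B$ measures local density. We determine how far such a bound can be improved in low dimensions. For polynomially bounded integer coordinates and $d=\gamma\log N/\log\log N$, exact ALC can be computed in time $N^{1+\min(1,\gamma/2)+o(1)}$. Under the Orthogonal Vectors Hypothesis no smaller exponent is possible. Thus ALC becomes quadratic in dimensions where a closest pair is still found in almost linear time. If $B$ counts the cluster centers near a merge, the same hypothesis excludes replacing $B$ by $B^{1-\delta}$. Both bounds rest on an unconditional fact: the largest possible number of centers within merge distance of a cluster is $d^{(1/2+o(1))d}$.

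## 1 Introduction

Agglomerative clustering begins by merging a closest pair of points. This first merge is the usual explanation for its quadratic cost, but the explanation applies only in high dimensions. A closest pair can be found in $2^{O(d)}N\,\mathrm{polylog}\,N$ time, which is almost linear for $d=o(\log N)$.

Schneider and Vlachos [12] use random projections to speed up average linkage clustering (ALC) with squared distances. They note that the two clusters to be merged need not have the closest centers, since their variances also count. Their algorithm therefore examines all centers within roughly the merge distance, and its stated running time is linear in a density parameter $B$. This leaves two questions. How many such centers can there be, and must every algorithm pay for all of them?

We answer both questions. The running times below are for polynomially bounded integer coordinates. The time lower bounds assume the Orthogonal Vectors Hypothesis (OVH) and apply to all algorithms, whether or not they use projections.

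- **The exact exponent.** For every fixed $\gamma>0$ and $d\le\gamma\log N/\log\log N$, the optimal exponent of $N$ for exact ALC is $1+\min(1,\gamma/2)$ (Theorem 6.3 and Corollary 7.2). In particular, no algorithm runs in time $2^{O(d)}N^{2-\delta}$ with $\delta>0$.
- **The dependence on $B$.** Let $B$ count the current centers near a merge (Definition 2). No algorithm runs in time $2^{O(d)}N^{1+o(1)}B^{1-\delta}$ (Theorem 6.3).
- **The range of $B$.** Unconditionally, at most $2^{O(d)}d^{d/2}$ centers lie within merge distance of a cluster, for any number of distinct input points. An example has $d^{(1/2-o(1))d}$ (Theorems 5.1 and 5.2).

All results concern exact clustering with squared distances, as in [12]. We make no claim about unsquared distances or constant-factor approximations. The constructions are asymptotic and their constants are large.

### 1.1 Overview

ALC merges the vertices of a $k$-dimensional box one coordinate at a time. The variance grows to order $k$, although the merged centers are never more than a constant apart. So boxes whose centers are a constant distance apart can survive until the merge height is of order $k$. Section 4 packs many such boxes around a heavy cluster, the *hub*, which is then closer to every box than any two boxes are to each other. Section 5 shows that this crowding is essentially the worst possible.

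Section 6 turns the crowding into a computation. The hub absorbs *query* boxes in a prescribed order, and its center moves slightly each time. It absorbs a *data* box ahead of schedule exactly when a data vector has a positive inner product with the current query vector. Section 7 gives the matching algorithm.

## 2 Related Work

ALC can be computed in $O(dN^2)$ time with nearest-neighbor chains [9]. For fixed $d$, combining these chains with dynamic halfspace searching [2] gives time $N^{2-\Theta(1/d)}$. ParChain [15] searches a ball around each cluster center. It is fast in practice but has no subquadratic guarantee. Our algorithm uses the same kind of search, and the new ingredient is a bound on the number of centers found.

Abboud, Cohen-Addad and Houdrouge [1] observe that exact linkage methods inherit the hardness of the closest pair problem, and they give subquadratic approximations. Karthik and Manurangsi [8] prove that hardness in polylogarithmic dimension. This route cannot give a bound of $N^{1+\Omega(1)}$ for $d=o(\log N)$, because closest pairs are easy there (see [5, 6]). The lower bounds for average linkage in [3] concern graph inputs. We know of no earlier $N^{1+\Omega(1)}$ lower bound for squared Euclidean ALC in sublogarithmic dimension.

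We reduce from the maximum inner product problem. Its hardness in very low dimensions is due to Williams [14] and Chen [6]. Saha, Xu and Ye [11] extend it, together with the hardness of bichromatic closest pair, to every constructible superconstant dimension. A minimum spanning tree contains a bichromatic closest pair, so it is already hard there. Our upper bound shows that ALC behaves differently.

Several ingredients have precedents. Großwendt, Röglin and Schmidt [7] use cube-like instances that merge coordinate by coordinate to bound the quality of Ward's method. Bateni et al. [4] use a heavy point that absorbs a sphere of points to obtain tall centroid dendrograms. They also bound dendrogram height with a convex, spatially localized potential. Our potential is different, and we estimate it by a differential inequality of the kind used by Nash [10].

## 3 Preliminaries

A cluster $C$ has center $\mu(C)$ and variance $\sigma^2(C)=\frac1{|C|}\sum_{P\in C}\|P-\mu(C)\|^2$. The ALC-distance is

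$$D(C,C'):=\frac{1}{|C||C'|}\sum_{P\in C,\,P'\in C'}\|P-P'\|^2=\|\mu(C)-\mu(C')\|^2+\sigma^2(C)+\sigma^2(C').\tag{1}$$

Let $C=C_0\cup C_1$ and $p_i=|C_i|/|C|$. Splitting the sums over pairs gives

$$D(C,C')=p_0D(C_0,C')+p_1D(C_1,C'),\tag{2}$$

$$\sigma^2(C)=p_0^2\sigma^2(C_0)+p_1^2\sigma^2(C_1)+p_0p_1D(C_0,C_1).\tag{3}$$

A *run* starts from singletons and repeatedly merges a pair of minimum ALC-distance, breaking ties arbitrarily. That distance is the *height* of the merge. By (2), heights never decrease. A clustering of the run is *present at height $h$* if all earlier merges have height at most $h$ and all later merges have height at least $h$. To *compute an ALC* is to output the dendrogram of some run.

To handle rounding we also use *$\eta$-runs*, in which each merged pair has distance less than the current minimum plus $\eta$. Every run is an $\eta$-run.

We use a word RAM with $O(\log N)$-bit words. A time bound for *polynomially bounded* coordinates must hold for integers up to $N^a$ for every constant $a$, with a constant factor that may depend on $a$.

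OVH states that for every $\delta>0$ there is a constant $a$ such that no $O(n^{2-\delta})$-time algorithm detects an orthogonal pair between two sets of $n$ vectors in $\{0,1\}^{a\log n}$. It follows from the Strong Exponential Time Hypothesis [13]. If it is assumed for randomized algorithms, our lower bounds hold for them too.

**Theorem 3.1** (Chen [6, Theorem 1.14]). *Under OVH there is a constant $a$ such that computing $\max_{x\in X,y\in Y}x\cdot y$ requires $n^{2-o(1)}$ time, for sets $X,Y$ of $n$ integer vectors with $O(\log n)$-bit entries in dimension $a^{\log^*n}$.*

We also need a standard count.

**Lemma 3.2.** *For constant $R$, there are $2^{O(d)}$ vectors in $\mathbb Z^d$ of length at most $R\sqrt d$, and they can be listed in $2^{O(d)}$ time.*

*Proof.* The unit cubes centered at them have disjoint interiors and lie in a ball of radius $(R+\frac12)\sqrt d$, which has volume $2^{O(d)}$. List the vectors coordinate by coordinate. No branch is wasted, since every short prefix can be completed with zeros. ∎

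## 4 Construction of Data

Fix a large integer $K$ and set

$$q:=\Big\lceil\frac{\sqrt{\log K}}{\log\log K}\Big\rceil,\qquad \rho:=5q,\qquad k:=34\rho^2-33,\qquad v:=\frac{k-1}2=17\rho^2-17 .$$

Then $k=o(\log K/\log\log K)$, and so $2^k=K^{o(1)}$. We first choose well-separated positions for the boxes.

**Lemma 4.1.** *For some $m=(2+o(1))\log K/\log\log K$, one can construct in $K^{1+o(1)}$ time vectors $a_1,\dots,a_{K+1}\in\mathbb R^m$ of length $\rho$ such that the $2K+2$ vectors $\pm a_i$ have pairwise distances at least $5$.*

The proof is a greedy packing in a grid.

*Proof.* Scan $\{1,\dots,q\}^m$. Keep each unmarked vector and mark all vectors within distance $\sqrt m$ of it. By Lemma 3.2, at least $(q/c_0)^m$ vectors are kept, for an absolute constant $c_0$. Their squared lengths take at most $mq^2$ values.

Let $m$ be the least positive integer with $(q/c_0)^m\ge(K+1)mq^2$. Then $K+1$ kept vectors have the same length. Since $\log q=(\frac12-o(1))\log\log K$, the value of $m$ is as claimed, and the time is $q^m2^{O(m)}=K^{1+o(1)}$.

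These vectors and their negatives are pairwise at least $\sqrt m$ apart, and their length is at most $q\sqrt m$. Scale them to length $5q$. ∎

**Definition 1.** For a vector $z$ and a number $u\in[1,3]$, the *box* with parameters $(z,u)$ consists of the $2^k$ points

$$\Big(\pm\sqrt{1/k},\ \pm\sqrt{2/k},\ \dots,\ \pm\sqrt{(k-1)/k},\ \pm\sqrt u,\ z\Big).$$

Its *offset* $\kappa$ is defined by $\|z\|^2+u=v+19+\kappa$. A *hub* consists of one or more points placed at the origin.

A box has center $(0,z)$ and variance $v+u$. Each of its points has squared length $2v+19+\kappa$. By changing $u$ we can adjust the offset without moving the center.

**Lemma 4.2.** *Consider a hub together with boxes whose vectors $z$ are pairwise at least $5$ apart and whose offsets satisfy $|\kappa|\le\frac12$. For $0<\eta\le4/k$, every $\eta$-run reaches the clustering that consists of the hub and the boxes. Any two boxes have ALC-distance at least $2v+27$.*

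The proof follows the merges one coordinate at a time.

*Proof.* The hub forms first, since all other pairs of points have squared distance at least $4/k$.

A *$j$-face* consists of the $2^j$ points of a box with given signs in coordinates $j+1,\dots,k$. For $j<k$ its variance is $v_j=\sum_{i\le j}i/k\le v$. Suppose that the clusters are the hub and all $(j-1)$-faces, where $1\le j\le k$. Call two faces *twins* if their union is a $j$-face. By (1):

- Twins have distance $2v_{j-1}+4j/k$ if $j<k$, and at most $2v+12$ if $j=k$.
- Other pairs of faces of one box exist only for $j<k$. They differ in a sign beyond coordinate $j$, so their distance is at least $2v_{j-1}+4(j+1)/k$.
- Faces of different boxes have distance at least $2v_{j-1}+25$.
- The hub has distance at least $2v+18$ from every face.

So every twin pair is closer than every other pair by at least $4/k$. After some twins have merged, (2) shows that the distance of any current pair other than a twin pair is an average of non-twin distances. Hence all twins merge before anything else does. Induction on $j$ proves the first claim.

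By (1), two boxes have distance at least $25+2(v+1)$. ∎

## 5 Data Properties

In [12], the parameter $B$ is defined through the number of points within $c$ times the length of a merge edge, with $c=O(\log^2N)$ in the analysis. For ALC, clusters are represented there by their centers and the analysis is given by analogy. We adopt the following explicit reading.

**Definition 2.** For distinct input points and $c\ge1$, consider a merge of height $h$ in any run, and let $C$ be one of the two merged clusters. Count the clusters that exist just before the merge and have their center within $c\sqrt h$ of $\mu(C)$. Let $B(c)$ be the largest such count.

By (1), $\sqrt h$ is at least the distance between the merged centers. Using that distance instead would only decrease $B$, so our time lower bound covers that reading too.

Centers can be much closer together than $\sqrt h$, so a volume argument at that scale does not bound $B$. Nevertheless, there is a bound independent of $N$.

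**Theorem 5.1.** *If a clustering is present at height $H>0$ and $c\ge1$, then every ball of radius $c\sqrt H$ contains at most $8(3c)^d(d+2)^{d/2+1}$ of its centers. The same bound holds for $B(c)$.*

The main idea is that two centers can be close only if both clusters have variance near half the current height. We measure this by a potential that does not increase at merges and that falls quickly between merges whenever it is large.

*Proof.* Scale so that $H=1$. Let $h$ increase from $0$ to $1$. Perform each merge when $h$ reaches its height, and stop at the given clustering. Define the *slack* of a current cluster by $s(C):=h/2-\sigma^2(C)$. At a merge of height $h$, equation (3) gives

$$s(C_0\cup C_1)=p_0^2\,s(C_0)+p_1^2\,s(C_1).\tag{4}$$

Clusters formed at height $0$ have variance $0$, and slacks grow between merges. Therefore $0<s(C)\le\frac12$ for $0<h\le1$.

Distinct current clusters have ALC-distance at least $h$. By (1),

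$$\|\mu(C)-\mu(C')\|^2\ge s(C)+s(C')\ge\Big(\sqrt{s(C)/2}+\sqrt{s(C')/2}\Big)^2 .$$

So the balls of radius $\sqrt{s(C)/2}\le\frac12$ around the centers have disjoint interiors.

Let $o$ be the center of the given ball, and define

$$M(C):=\frac1{|C|}\sum_{P\in C}\|P-o\|^2,\qquad g(C):=\max\Big(0,\,1-\frac{M(C)}{2c^2}\Big),\qquad\Psi:=\sum_C\frac{g(C)^2}{s(C)} .$$

We have $M(C)=\|\mu(C)-o\|^2+\sigma^2(C)$. Thus $g(C)>0$ implies $\|\mu(C)-o\|\le\sqrt2c$. Comparing volumes and using $g\le1$ gives

$$\sum_Cg(C)^2s(C)^{d/2}\le2^{d/2}\Big(\sqrt2c+\frac12\Big)^d\le(3c)^d=:V.\tag{5}$$

*At a merge.* The value $M(C_0\cup C_1)$ equals $p_0M(C_0)+p_1M(C_1)$, and $g$ is a convex function of $M$. Write $g_i=g(C_i)$ and $s_i=s(C_i)$. By the Cauchy–Schwarz inequality,

$$g(C_0\cup C_1)^2\le(p_0g_0+p_1g_1)^2\le\big(p_0^2s_0+p_1^2s_1\big)\Big(\frac{g_0^2}{s_0}+\frac{g_1^2}{s_1}\Big).$$

By (4), $\Psi$ does not increase.

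*Between merges.* Here $\Psi'=-\frac12\sum_Cg^2/s^2$. Hölder's inequality and (5) give

$$\Psi\le\Big(\sum_C\frac{g^2}{s^2}\Big)^{\frac{d+2}{d+4}}\Big(\sum_Cg^2s^{d/2}\Big)^{\frac2{d+4}}\le(-2\Psi')^{\frac{d+2}{d+4}}\,V^{\frac2{d+4}} .$$

With $\alpha:=2/(d+2)$, this says $-2\Psi'\ge\Psi\,(\Psi/V)^\alpha$.

A cluster counted in the theorem has $M\le c^2+\frac12\le\frac32c^2$. So it has $g\ge\frac14$ and contributes at least $\frac18$ to the final value of $\Psi$. We may assume that there is such a cluster, and then $\Psi>0$ throughout.

The positive function $f:=(V/\Psi)^\alpha$ does not decrease at merges. Between merges it satisfies $f'=-\alpha f\Psi'/\Psi\ge1/(d+2)$. Its final value is therefore at least $1/(d+2)$, which means $\Psi\le V(d+2)^{d/2+1}$. The number of counted clusters is at most $8\Psi$. ∎

**Theorem 5.2.** *There are sets of distinct points in $\mathbb R^d$ with $B(1)\ge d^{(1/2-o(1))d}$.*

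*Proof.* Take a hub of one point and the boxes with $z=(a_i,4\rho)$ and $u=2$. Since $\|z\|^2=v+17$, all offsets are $0$. By Lemma 4.2 the boxes form, and the next merge joins the hub to a box at height $2v+19$. All $K+1$ box centers are then at distance $\sqrt{v+17}$ from the hub, so $B(1)>K$.

The dimension is $k+m+1=(2+o(1))\log K/\log\log K$. For any fixed $\delta\in(0,\frac12)$ and large $d$, it is at most $d$ when $K=\lfloor d^{(1/2-\delta)d}\rfloor$. ∎

## 6 Lower Bound for Average Linkage Clustering

In the *sign problem* we are given two sets of integer vectors with $x\cdot y\ne0$ for every $x$ in the first set and $y$ in the second. We must decide whether some $x\cdot y$ is positive.

We first encode an instance $x_1,\dots,x_K$, $y_1,\dots,y_K\in\mathbb Z^r$ in a single *gadget*. Let the integer $U\ge1$ bound the lengths of these vectors, and set

$$\varepsilon:=\frac1{10U},\qquad w:=1000K\rho^2,\qquad\eta:=\frac{\varepsilon^2}w,\qquad y_0:=0 .$$

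The gadget consists of a hub $O$ of $w2^k$ points and the following boxes.

| Box | Vector $z\in\mathbb R^m\times\mathbb R\times\mathbb R^r$ | Range |
|---|---|---|
| data box $X_i$ | $(a_i,\ -4\rho,\ \varepsilon x_i)$ | $1\le i\le K$ |
| query box $Q_{2j-2}$ | $(a_j,\ 4\rho,\ 0)$ | $1\le j\le K+1$ |
| query box $Q_{2j-1}$ | $(-a_j,\ 4\rho,\ \varepsilon(y_j-y_{j-1}))$ | $1\le j\le K$ |

The vectors $z$ are pairwise at least $5$ apart. We call the last component of $z$ the *payload*. It has length at most $\frac15$.

Let $O_t:=O\cup Q_0\cup\dots\cup Q_{t-1}$ and $Z_t:=z(Q_0)+\dots+z(Q_{t-1})$. The center of $O_t$ is $(0,Z_t/(w+t))$. The first components cancel in pairs and the payloads telescope, so

$$Z_{2j}=(0,\ 8j\rho,\ \varepsilon y_j),\qquad Z_{2j+1}=(a_{j+1},\ (8j+4)\rho,\ \varepsilon y_j).$$

Consequently, for $0\le t\le2K$, every query box $Q$ and every data box $X$ satisfy

$$\big|Z_t\cdot z(Q)-16\rho^2t\big|\le2\rho^2,\qquad\big|Z_t\cdot z(X)+16\rho^2t\big|\le2\rho^2 .\tag{6}$$

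For $t=2j$ we have the exact identity

$$Z_t\cdot z(X_i)=-16\rho^2t+\varepsilon^2\,x_i\cdot y_j .\tag{7}$$

It remains to choose the offsets. Let $b_t:=0$ for even $t\ge2$, and $b_t:=3\rho^2$ otherwise. Set

$$\kappa(X_i):=0,\qquad\kappa(Q_t):=\frac2{w+t}\Big(16\rho^2t-b_t+Z_t\cdot z(Q_t)\Big).\tag{8}$$

The vectors $Z_t$ do not depend on the offsets, so this definition is not circular. By (6),

$$\Big|\kappa(Q_t)-\frac{64\rho^2t}{w+t}\Big|\le\frac{10\rho^2}w .\tag{9}$$

In particular, $|\kappa(Q_t)|\le(128K+10)\rho^2/w<\frac12$. A box with payload $\pi$ has $\|z\|^2=v+17+\|\pi\|^2$. We give it its offset by taking $u=2+\kappa-\|\pi\|^2$, which lies in $[1,3]$.

The gadget has $2^k(w+3K+1)=K^{1+o(1)}$ points in dimension $k+m+1+r$. All of them lie within distance $\sqrt{2v+20}\le6\rho$ of the origin.

### 6.1 Analysis of the reduction

**Lemma 6.1.** *In every $\eta$-run on the gadget, $O_{2K+1}$ occurs as a cluster if and only if all inner products $x_i\cdot y_j$ are negative.*

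The proof compares the scheduled merge of $O_t$ and $Q_t$ with its three kinds of competitors.

*Proof.* Since $\eta\le4/k$, Lemma 4.2 shows that the hub and the boxes form first. Suppose that the current clusters are $O_t$ and the remaining boxes, where $0\le t\le2K$. By (1), each remaining box $C$ satisfies

$$D(O_t,C)=2v+19+E_t+F_t(C),\qquad F_t(C):=\kappa(C)-\frac{2\,Z_t\cdot z(C)}{w+t}.$$

Here $E_t:=\|\mu(O_t)\|^2+\sigma^2(O_t)$ is the mean squared length of the points of $O_t$, so $E_t\le t(2v+20)/w<0.1$. By (8),

$$F_t(Q_t)=\frac{2(16\rho^2t-b_t)}{w+t}<0.1 .$$

*Two boxes.* We have $D(O_t,Q_t)<2v+20$, whereas two boxes have distance at least $2v+27$. So the next merge involves $O_t$.

*A later query box.* Let $t<t'\le2K$. Since $2K\le w/500$,

$$\frac{t'}{w+t'}-\frac t{w+t}=\frac{w(t'-t)}{(w+t')(w+t)}\ge\frac1{2w}.$$

By (9), $\kappa(Q_{t'})-\kappa(Q_t)\ge(32-20)\rho^2/w$. By (6), the second terms of $F_t(Q_{t'})$ and $F_t(Q_t)$ differ by at most $8\rho^2/w$. Thus

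$$F_t(Q_{t'})-F_t(Q_t)\ge\frac{4\rho^2}w\ge\eta,$$

and $Q_{t'}$ is not chosen.

*A data box.* If $t=0$ or $t$ is odd, then (6) gives

$$F_t(X_i)-F_t(Q_t)\ge\frac{2(b_t-2\rho^2)}{w+t}=\frac{2\rho^2}{w+t}\ge\eta ,$$

so $Q_t$ is chosen. If $t=2j\ge2$, then (7) gives

$$F_t(X_i)-F_t(Q_t)=-\frac{2\varepsilon^2}{w+t}\,x_i\cdot y_j .$$

This has absolute value at least $\eta$, since $x_i\cdot y_j$ is a nonzero integer. Hence $Q_t$ is chosen if $x_i\cdot y_j<0$ for all $i$. Otherwise a data box is chosen.

If all inner products are negative, induction on $t$ shows that $O_{2K+1}$ is formed. Otherwise the hub absorbs a data box before it absorbs $Q_{2K}$, and $O_{2K+1}$ never occurs. ∎

To obtain the intermediate exponents we use many small gadgets.

**Theorem 6.2.** *Fix $\beta\in(0,1]$. Consider an instance of the sign problem with $n$ vectors per side, $O(\log n)$-bit entries and dimension $o(\log n/\log\log n)$. It can be transformed in $N^{1+o(1)}$ time into $N=n^{2/(1+\beta)+o(1)}$ distinct points with polynomially bounded integer coordinates such that:*

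1. *the dimension is $(2\beta+o(1))\log N/\log\log N$;*
2. *$B(c)\le c\,N^{\beta+o(1)}$ for all $c\ge1$;*
3. *the answer can be read from any ALC dendrogram in $O(N)$ time.*

*Proof.* Let $K=\lceil n^{2\beta/(1+\beta)}\rceil$. Split each side into groups of $K$ vectors, repeating vectors to fill the last group. Build a gadget for each of the $\lceil n/K\rceil^2$ pairs of groups. Then $N=n^{2+o(1)}/K$ and $K=N^{\beta+o(1)}$. Lemma 4.1 gives property 1, also with the one axis added below.

*Rounding.* Move each point by at most $\xi:=\eta/(1000\rho)$, so that the points of a gadget become distinct points of a grid of spacing $2^{-O(\log n)}$. Squared distances within a gadget change by at most $48\rho\xi+4\xi^2<\eta/2$, and so do ALC-distances. A run on the rounded gadget is therefore an $\eta$-run on the original one. The rounded gadget has diameter at most $13\rho$.

*Placement.* Add one axis and let $\Lambda:=200\rho$. Number the gadgets in binary, and place gadget number $\sum_ie_i2^i$ at position $\Lambda\sum_ie_i10^i$ on the new axis. After a common scaling, all coordinates are polynomially bounded integers. We continue in unscaled units.

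A *$j$-block* consists of all gadgets with given digits $e_j,e_{j+1},\dots$. Its diameter is at most $13\rho+\Lambda(10^j-1)/9\le\frac19\Lambda10^j$. Different $j$-blocks are at least $\frac89\Lambda10^j$ apart along the new axis. So every $j$-block becomes a cluster before any merge joins different $j$-blocks.

For $j=0$, this shows that the merges within a gadget form a run on that gadget. By Lemma 6.1, some inner product is positive if and only if the set $O_{2K+1}$ of some gadget is not a cluster. One pass over the dendrogram checks this, which proves property 3.

*Density.* A merge within a gadget has $\sqrt h\le\Lambda/9$. A ball of radius $c\sqrt h$ then contains centers from only $O(c)$ gadgets, and so at most $cK^{1+o(1)}$ centers.

Every other merge joins two $j$-blocks into a $(j+1)$-block, for some $j$, and has $\sqrt h\le\frac19\Lambda10^{j+1}$. At that time each cluster is a $j$-block or a $(j+1)$-block. The centers are at least $\frac89\Lambda10^j$ apart along the new axis, so the ball contains $O(c)$ of them. This proves property 2. ∎

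**Theorem 6.3.** *Assume OVH and fix $\gamma,\delta>0$. For points with polynomially bounded integer coordinates, no algorithm computes an ALC*

- *(a) in time $O(N^{1+\min(1,\gamma/2)-\delta})$ for all $d\le\gamma\log N/\log\log N$;*
- *(b) in time $d^{o(d)}N^{2-\delta}$; or*
- *(c) in time $2^{O(d)}N^{1+o(1)}B(c)^{1-\delta}$, where $1\le c\le N^{o(1)}$.*

*Proof.* Given an integer $\theta$, replace $x$ by $(2x,1)$ and $y$ by $(y,1-2\theta)$. The new inner product is $2(x\cdot y-\theta)+1$. It is nonzero, and it is positive exactly when $x\cdot y\ge\theta$. Binary search on $\theta$ thus reduces the problem of Theorem 3.1 to $O(\log n)$ instances of the sign problem. For randomized algorithms, repeat each call $O(\log n)$ times and take the majority.

The transformation of Theorem 6.2 takes time $n^{2-\Omega(1)}$, and $N^{1+\beta}=n^{2+o(1)}$. So under OVH its instances cannot be clustered in time $N^{1+\beta-\Omega(1)}$.

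For (a), we may assume $\delta<\min(1,\gamma/2)$. Take $\beta=\min(1,\gamma/2)-\delta/2$. Since $2\beta<\gamma$, the dimension is admissible for large $N$.

For (b), take $\beta=1$ and note that $d^{o(d)}=N^{o(1)}$.

For (c), we may assume $\delta<1$. Take any $\beta$. The running time would be at most $N^{1+\beta-\beta\delta+o(1)}$. ∎

Part (c) covers the radius factor $c=O(\log^2N)$ of [12]. Since $\beta$ is arbitrary, it applies at every polynomial size of $B$.

## 7 A Matching Algorithm

Theorem 5.1 allows us to find all candidate merges with a grid. The algorithm works in phases, and phase $H$ performs the merges with height in $[H,2H)$.

In phase $H$ the centers are stored in a grid whose side $\ell$ is the power of two with $\frac12\sqrt{H/d}<\ell\le\sqrt{H/d}$. Nonempty cells are kept in a balanced search tree. The procedure $\mathrm{Search}(C)$ visits all cells whose integer index is within Euclidean distance $4\sqrt d$ of the index of the cell containing $\mu(C)$. For every other cluster $C'$ found there with $D(C,C')<2H$, it inserts the pair $\{C,C'\}$ into a heap ordered by $D$.

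**Algorithm 1: Grid-ALC**

1. Merge coincident points and set $H:=1$.
2. While more than one cluster remains:
   1. Build the grid and call $\mathrm{Search}(C)$ for every cluster $C$.
   2. While the heap is nonempty, remove its minimum pair. If both clusters still exist, merge them, update the grid and call Search on their union.
   3. Set $H:=2H$.

**Theorem 7.1.** *For polynomially bounded integer coordinates, Grid-ALC computes an ALC deterministically in time $2^{O(d)}d^{d/2}N\log^2N$.*

The proof shows that a search misses no relevant pair and inspects only a ball of radius $5\sqrt H$.

*Proof.* We maintain that the clustering at the start of phase $H$ is present at height $H$. This holds for $H=1$, because the coordinates are integers.

If $D(C,C')<2H$, then the two centers are less than $\sqrt{2H}$ apart by (1). Their cell indices differ by a vector of length at most $\sqrt{2H}/\ell+\sqrt d\le4\sqrt d$. The pair is therefore inserted at the start of the phase or when the younger cluster is created. Hence each merge is a minimum one, and at the end of the phase all distances are at least $2H$. This proves correctness and the invariant.

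A search visits $2^{O(d)}$ cells by Lemma 3.2. Every center in these cells is within $5\ell\sqrt d\le5\sqrt H$ of $\mu(C)$. During a search the clustering is present at some height $h\ge H$. By Theorem 5.1 with $c=5$, the search finds at most $2^{O(d)}d^{d/2}$ centers.

There are at most $2N$ searches per phase and $O(\log(dN))$ phases. For each cluster we store $|C|$, $\sum_{P\in C}P$ and $\sum_{P\in C}\|P\|^2$ as integers. Cell indices and comparisons of ALC-distances are then computed exactly in $\mathrm{poly}(d)$ time. Each heap or tree operation takes $\mathrm{poly}(d)\log N$ time. ∎

**Corollary 7.2.** *Fix $\gamma>0$. For polynomially bounded integer coordinates and $d\le\gamma\log N/\log\log N$, an ALC can be computed in time $N^{1+\min(1,\gamma/2)+o(1)}$. Under OVH this exponent is optimal.*

*Proof.* In this range $2^{O(d)}d^{d/2}\le N^{\gamma/2+o(1)}$. Use Grid-ALC for $\gamma\le2$ and the quadratic algorithm [9] otherwise. Optimality is Theorem 6.3(a). ∎
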